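# Two Blocks Are the Limit: Cogra with Exact Moments Can Diverge Almost Surely on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Cogra, like its predecessor vSGD, divides the parameters into blocks and computes a learning rate for each block from estimated gradient moments. It is designed to make the estimation error small. We determine how far this principle can go by setting the error to zero, for least squares with i.i.d. samples, a nonsingular Hessian and finite fourth moments. With $B\ge2$ blocks, the exact rates multiplied by $\gamma>0$ converge on every such problem if and only if $\gamma\le 2/B$. For each larger $\gamma$ we construct a Gaussian problem on which the error grows exponentially, with probability one, from every non-optimal starting point. The unscaled rule is thus safe with two blocks and unsafe with three. With one rate per coordinate and $D$ centered Gaussian regressors, the critical correlation has order $D^{-1/2}$. The rule converges if all correlations are at most $1/(3\sqrt D)$ in absolute value. It diverges almost surely if they all equal a number between $K/\sqrt D$ and a fixed $\bar\rho<1$, where $K$ depends only on $\bar\rho$. In both examples, clipping the rates does not restore convergence.

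## 1 Introduction

Automatic learning rate tuning is attractive in online forecasting, where the data cannot be inspected in advance. Variance-based stochastic gradient descent (vSGD) (Schaul, Zhang, and LeCun 2013) expresses the best one-step learning rate through three moments of the loss and estimates them online. Miyaguchi and Kajino (2019) proposed to judge the estimators by the mean squared error of the resulting rate, and they derived Cogra from this criterion.

Both methods extend to several parameters by giving each block of parameters its own rate. The choice of blocks matters greatly. In the Cogra experiments on real data, a variant with two blocks performs best. The variant with one rate per coordinate incurs $4.32\times10^4$ and $7.87\times10^6$ times the benchmark loss on the two highest-dimensional datasets. The authors attribute this to unstable estimation, which suggests that a better estimator would make fine groupings usable.

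We examine the limit of that programme, in which all moments are known exactly. We ask three questions. **(Q1)** How many blocks can the exact rule support? **(Q2)** How much correlation between regressors can the coordinate-wise rule tolerate? **(Q3)** When the rule fails, does a good initialization or a cap on the rates save it?

For least squares with i.i.d. samples, the answer to **(Q1)** is two (Theorems 1 and 2). For $D$ Gaussian regressors, the answer to **(Q2)** is of order $D^{-1/2}$ (Theorems 1 and 3). In our examples the answer to **(Q3)** is no (Corollary 1).

The convergence statements follow from standard descent arguments. Our contribution is the matching divergence results. They hold with probability one and arbitrarily close to the optimum, where the learning rates are arbitrarily small.

## 2 Problem Setting

At time $t$ we observe $(z_t,y_t)\in\mathbb R^D\times\mathbb R$, where $y_t=z_t^\top\theta^\star+\xi_t$. We assume throughout that:

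- the pairs $(z_t,\xi_t)$ are i.i.d.;
- $\xi_t$ is independent of $z_t$, with mean zero and variance $\sigma^2\in(0,\infty)$;
- $\mathbb E|z_t|^4<\infty$, and $H=\mathbb E[z_tz_t^\top]$ is positive definite.

The problem is *Gaussian* if $z_t$ and $\xi_t$ are centered Gaussian. We write $|\cdot|$ for the Euclidean or Frobenius norm.

The loss is $\ell_t(\theta)=\frac12(z_t^\top\theta-y_t)^2$. Put $e=\theta-\theta^\star$ and $L=e^\top He$, which is twice the excess expected loss. There is no concept drift, so this is the most favorable environment for a drift-aware method.

Partition the coordinates into $B$ blocks. SGD with block rates $\eta_{t,b}\ge0$ is

$$e_t=e_{t-1}-\Lambda_t\nabla_t,\qquad \nabla_t=z_t(z_t^\top e_{t-1}-\xi_t),\tag{1}$$

where the diagonal matrix $\Lambda_t$ equals $\eta_{t,b}$ on block $b$. The rates are *predictable* if they are determined by the observations before time $t$. They may depend on $\theta^\star$ and on the data distribution.

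We say that SGD *explodes* if, for every $\theta_0\ne\theta^\star$,

$$\liminf_{t\to\infty}\ t^{-1}\log|e_t|>0\quad\text{almost surely}.$$

## 3 Existing Method: Cogra with Exact Moments

### 3.1 Learning Rates and Grouping

Let $\nabla_b$ be the part of the stochastic gradient in block $b$. At the current parameter, define

$$g_b=\mathbb E\nabla_b,\qquad v_b=\mathbb E|\nabla_b|^2,\qquad h_b=\lambda_{\max}(H_{bb}).$$

The full mean gradient is $g=He$. Both vSGD and Cogra aim at the rate

$$\eta_b^\star=\frac{|g_b|^2}{h_bv_b}.\tag{2}$$

The global variant has $B=1$ and the local variant has $B=D$. The *exact rule with scale $\gamma$* uses $\eta_b=\gamma\eta^\star_b$. For $\gamma=1$ it has zero error under Cogra's criterion.

### 3.2 Convergence

**Theorem 1.** *The exact rule with scale $\gamma>0$ satisfies $\theta_t\to\theta^\star$ almost surely and $\mathbb EL_t=O(1/t)$ in each of the following cases.*

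*(a) $B\ge2$ and $\gamma\le2/B$, or $B=1$ and $\gamma<2$.*

*(b) $B=D$, the problem is Gaussian, distinct regressors have correlation at most $\rho$ in absolute value, and $\gamma(1+2\rho+3\rho^2D)<2$.*

All proofs are in the appendix. For $\gamma=1$, part (a) covers one or two blocks. Part (b) covers $\rho\le1/(3\sqrt D)$ when $D\ge2$.

### 3.3 Discussion

If the gradient were deterministic, the local rule would be Jacobi's iteration. With equal correlations $\rho$, that iteration overshoots and is unstable as soon as $\rho>1/(D-1)$. Theorem 1(b) shows that the factor $|g_b|^2/v_b$ gives substantial protection against this.

The same factor tends to zero at the optimum. One might therefore expect convergence from a good starting point under any grouping. Showing that the expected loss increases would not refute this expectation, since the increase could come from rare runs. We need a statement about almost every run.

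## 4 Limits of the Method

The rate (2) has order $|e|^2$ near the optimum. The mean gradient then reduces $|e|^2$ by an amount of order $|e|^4$, and the gradient noise increases it by an amount of the same order. Moving closer to the optimum does not change this balance. We show that correlation between blocks can tip it toward the noise.

### 4.1 The Number of Blocks

Let $R=(1-\rho)I_B+\rho\mathbf 1\mathbf 1^\top$ with $0<\rho<1$. Arrange $D=nB$ regressors in an $n\times B$ matrix with independent $\mathcal N(0,R)$ rows, and take its columns as the blocks. Let the noise be Gaussian. Define

$$\mu=\frac{\operatorname{tr}R^{3/2}}{B}=\frac{(1+(B-1)\rho)^{3/2}+(B-1)(1-\rho)^{3/2}}{B}.$$

**Theorem 2.** *Suppose that $\gamma\mu^2>2$ and that $n$ is sufficiently large in terms of $B,\gamma,\rho$. On this problem, SGD explodes under any predictable rates that satisfy $\eta_{t,b}\ge\gamma\eta^\star_{t,b}$ for all $t$ and $b$.*

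Since $\mu^2\to B$ as $\rho\to1$, such a problem exists for every $\gamma>2/B$. The threshold in Theorem 1(a) is therefore exact for $B\ge2$. For $B=3$ and $\gamma=1$ we may take $\rho=0.8$, which gives $\mu^2>2.1$. This answers **(Q1)**.

Each diagonal block of $H$ is the identity here, so (2) is exactly the best one-step rate for a block updated alone. Moreover, $\eta_b^\star\le1/(n+2)$ and $\lambda_{\max}(H)\le B$. Hence the mean update of the unscaled rule never overshoots when $n\ge B$.

### 4.2 One Rate per Coordinate

The local variant fails on the simplest correlated design.

**Theorem 3.** *For every $\gamma\in(0,1]$ and $\bar\rho\in(0,1)$ there is a constant $K$ with the following property. Consider a Gaussian problem with*

$$H=(1-\rho)I_D+\rho\mathbf 1\mathbf 1^\top,\qquad K/\sqrt D\le\rho\le\bar\rho.$$

*Then the exact rule with scale $\gamma$ and one rate per coordinate explodes.*

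Together with Theorem 1(b), this answers **(Q2)** up to a constant factor. It also shows that no dimension-independent damping makes the local rule safe.

The error has a common component, along $\mathbf 1$, and a dispersion across coordinates. When the common component is large, all rates are large together, and the independent parts of the regressors increase the dispersion. When it is small, the dispersion shrinks. Once $\rho\sqrt D$ is large, shared noise drives the process out of the second regime before much is gained.

### 4.3 Consequences for Estimators and Safeguards

**Corollary 1.** *Let $\theta_0\ne\theta^\star$, and let the rates be predictable.*

*(a) On the problem of Theorem 2, almost surely either $|e_t|\to\infty$, or $\eta_{t,b}<\gamma\eta_{t,b}^\star$ for infinitely many pairs $(t,b)$.*

*(b) On the problem of Theorem 2 or Theorem 3, suppose that the rates equal $\gamma\eta^\star_b$ whenever the parameter lies in some fixed neighborhood of $\theta^\star$. Then $\mathbb P(\theta_t\to\theta^\star)=0$.*

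Part (a) says that accuracy and convergence can be incompatible. Since $\gamma$ can be close to $2/B$, a predictable estimator that yields convergence must repeatedly underestimate its target by a factor of nearly $B/2$ or more.

Part (b) covers clipping the rates at any fixed positive level, because $\eta_b^\star\to0$ at the optimum. This answers **(Q3)**.

### 4.4 Vector Autoregression

The second example embeds in the model used for the Cogra experiments.

**Corollary 2.** *There is a stable Gaussian VAR(1) process with the following property. Fit a VAR(1) model with intercept by squared loss, starting from zero. Use the rate (2) for each coefficient, with exact moments under the stationary distribution. Then the parameter error grows exponentially almost surely.*

### 4.5 Discussion

Our results concern the target of the estimation and predictable approximations to it. The implemented Cogra also uses the current gradient in its rate, so we make no claim about its trajectories. Nor do we claim to have identified what happened on the datasets of Miyaguchi and Kajino. We show that the local variant can fail catastrophically with no estimation error at all.

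In Corollary 2, the moments are averaged over the lagged regressors rather than conditioned on them. In the i.i.d. setting of the theorems, conditioning on the past makes no difference. We have not computed numerical values for $K$ or for the required block size.

## 5 Related Work

Schaul, Zhang, and LeCun (2013) derive (2) on a separable quadratic model, in which coordinates do not interact. Li, Tai, and E (2017) obtain a related coordinate-wise rule from optimal control, also under a diagonal approximation. Wu et al. (2018) show that a greedy scalar schedule is optimal among schedules on spherical noisy quadratics, and find that it decays too quickly on ill-conditioned ones. Nguyen, Nguyen, and van Dijk (2019) give lower bounds of order $1/t$ for scalar step sizes. Reddi, Kale, and Kumar (2018) show that ADAM can fail because of the short memory of its moment estimator. In our examples the moments are exact.

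The danger of adding separately optimal updates is well known for Jacobi iterations (Young 1971), parallel coordinate descent (Bradley et al. 2011; Richtárik and Takáč 2016), and distributed optimization (Ma et al. 2015). The inequality behind Theorem 1(a) comes from this literature. There, instability is caused by overshooting, and a small enough cap on the steps removes it. The gap between mean-square and almost sure behavior is familiar in adaptive filtering (Nascimento and Sayed 2000).

Our proofs draw on destabilization by noise (Mao 1994), the log-determinant calculation for Wishart processes (Bru 1991), and Lyapunov functions with bounded corrections (Kushner and Yin 2003). To our knowledge, almost sure divergence of the exact rule and the $D^{-1/2}$ threshold are new.

## 6 Conclusion and Future Work

We have studied Cogra in the limit of perfect moment estimation. On i.i.d. least squares, two blocks always converge and three can diverge almost surely. The largest scale that is always safe with $B\ge2$ blocks is $2/B$. On Gaussian problems, the local variant tolerates correlations of order $D^{-1/2}$ and, in the worst case, no more. Fine groupings therefore require a different target rate, which better estimation alone cannot supply.

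It remains open to find the sharp constant in the correlation threshold, and to treat regressors with general serial dependence.

## Appendix: Proofs

A prime denotes the value after one step, and $\Delta$ denotes the increment. In one-step calculations, expectations and variances are conditional on the past. Positive constants $c,C$ may change from line to line.

For a Gaussian problem, put $s^2=\sigma^2+L$ and $\omega=(z^\top e-\xi)/s$. Then $\omega$ is standard normal and jointly Gaussian with $z$, and

$$\nabla=s\omega z,\qquad \mathbb E[s\omega z]=g,\qquad \mathbb E[\nabla\nabla^\top]=s^2H+2gg^\top.\tag{3}$$

### A. Proof of Theorem 1

Let $W=\sum_b\eta_b^\star|g_b|^2$. Then

$$\mathbb EL'=L-2\gamma W+\mathbb E[\nabla^\top\Lambda H\Lambda\nabla].$$

We first bound the last term by $\lambda\gamma^2W$, for a constant $\lambda$ with $\gamma\lambda<2$.

For (a), let $\lambda$ be the least number with $H\preceq\lambda\operatorname{diag}(h_bI)$. The last term is at most $\lambda\sum_b\eta_b^2h_bv_b=\lambda\gamma^2W$. If $B=1$, then $\lambda=1$. If $B\ge2$, split a vector $x$ into its block components $x_b\in\mathbb R^D$. Strict convexity gives $x^\top Hx\le B\sum_bx_b^\top Hx_b$, with equality only if all $x_b$ coincide, which forces $x=0$. By compactness, $\lambda<B$.

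For (b), the rule is invariant under rescaling each regressor, so assume $H_{ii}=1$. By homogeneity, take $s=1$. By (3), the last term is

$$\sum_{i,j}\eta_i\eta_jH_{ij}(H_{ij}+2g_ig_j).$$

Its diagonal part is $\gamma^2W$. Its off-diagonal part is at most

$$\rho^2\Big(\sum_i\eta_i\Big)^2+2\rho\Big(\sum_i\eta_i|g_i|\Big)^2\le(\rho^2D+2\rho|g|^2)\sum_i\eta_i^2.$$

Here $|g|^2\le\lambda_{\max}(H)L\le1+\rho D$, and $\sum_i\eta_i^2\le\gamma^2W$ because $v_i\ge1$. Thus $\lambda=1+2\rho+3\rho^2D$ works.

In both cases $L_t$ is a nonnegative supermartingale. Since $v_b\le C(1+L)$ and $H\succ0$, we have $W\ge cL^2/(1+L)$. This function of $L$ is convex, so the unconditional means $l_t=\mathbb EL_t$ satisfy $l_{t+1}\le l_t-cl_t^2/(1+l_0)$. Hence $l_t=O(1/t)$, and the almost sure limit of $L_t$ is zero. ∎

### B. Three Lemmas

We use the following facts about a nonzero polynomial $F$ of degree at most $k$ in independent standard Gaussian variables. The constants do not depend on the number of variables.

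- For each $q<\infty$, $\|F\|_{L^q}\le C_{k,q}\|F\|_{L^1}$ (hypercontractivity; Janson 1997, Chapter 5).
- For $y>0$, $\mathbb P(|F|\le y\,\mathbb E|F|)\le Ck\,y^{1/k}$ (Carbery and Wright 2001, Theorem 8). In particular, $F\ne0$ almost surely.

**Lemma 1.** *If such a polynomial is nonnegative, then $\log\mathbb EF-\mathbb E\log F$ and $\operatorname{Var}\log F$ are both at most*

$$C_k\min\{1,\ \operatorname{Var}F/(\mathbb EF)^2\}.$$

*Proof.* Normalize so that $\mathbb EF=1$. The two facts give $\operatorname{Var}F\le C$ and $\mathbb E\log^4F\le C$. It suffices to bound the means of $F-1-\log F$ and $\log^2F$ by $C\operatorname{Var}F$.

On $\{F\ge1/2\}$, both are at most $4(F-1)^2$. On $\{F<1/2\}$, both are at most $2\log^2F$. By Cauchy–Schwarz, the latter event contributes at most

$$C\,\mathbb P(F<1/2)^{1/2}\le C\,(\mathbb E(F-1)^4)^{1/2}\le C\operatorname{Var}F.\qquad∎$$

The next lemma shows that mostly transverse noise increases the logarithm of a volume, whatever the size of the step.

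Let $U$ be a deterministic matrix with $B$ orthonormal columns. Let $X$ be a random matrix of the same shape, such that $(\omega,X)$ is centered Gaussian and $\omega$ is standard. Define

$$X_\parallel=U^\top X,\quad X_\perp=X-UX_\parallel,\quad \tau=\mathbb E|X|^2,\quad p=\mathbb E[\omega\operatorname{tr}X_\parallel],$$

$$F=\det\big((U-\omega X)^\top(U-\omega X)\big).$$

**Lemma 2.** *(a) If $B=1$, then, with an absolute constant $C$,*

$$\mathbb E\log F\ge-3|p|-C\tau,\qquad \operatorname{Var}\log F\le C\min(1,\tau).$$

*(b) For every $B$ and $\vartheta\in(0,1)$ there are $\delta,c,C>0$, independent of the number of rows, with the following property. Suppose that $2p\le\vartheta\tau$ and $\mathbb E|X_\parallel|^2\le\delta\tau$. Suppose also that a random variable $\varepsilon\ge0$ with $\mathbb E\varepsilon^2\le\delta$ satisfies $|X_\parallel x|\le\varepsilon|X_\perp x|$ for all $x\in\mathbb R^B$. Then*

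$$\mathbb E\log F\ge c\log(1+\tau),\qquad \operatorname{Var}\log F\le C\min(1,\tau).$$

*Proof.* Lemma 1 applies to $F$ with $k=4B$. For any scalar $\zeta$ that is centered and jointly Gaussian with $\omega$,

$$\mathbb E[\omega^2\zeta^2]=\mathbb E\zeta^2+2(\mathbb E\omega\zeta)^2.\tag{4}$$

(a) We have $F=1-2\omega X_\parallel+\omega^2|X|^2$. By (4),

$$\mathbb EF\ge1-2p+3p^2\ge\max(2/3,\ 1-2|p|),$$

so $\log\mathbb EF\ge-3|p|$. Also $\operatorname{Var}F\le C(\tau+\tau^2)$. Apply Lemma 1.

(b) *Small steps.* Write $F=\det(I+S)$, where

$$S=-\omega(X_\parallel+X_\parallel^\top)+\omega^2X^\top X.$$

By (4), $\mathbb E\operatorname{tr}S\ge(1-\vartheta)\tau$. Every fixed $L^q$ norm of $|S|$ is at most $C(\sqrt{\delta\tau}+\tau)$. For $\delta,\tau\le1$, expanding the determinant gives

$$\mathbb EF\ge1+(1-\vartheta)\tau-C(\delta\tau+\tau^2),\qquad \operatorname{Var}F\le C(\delta\tau+\tau^2).$$

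By Lemma 1, there is $\tau_0\in(0,1/2]$ such that both conclusions hold whenever $\delta,\tau\le\tau_0$.

*Other steps.* Let $\tau>\tau_0$. The variance bound is immediate from Lemma 1. For any $x$ we have $|x|\le|x-\omega X_\parallel x|+\varepsilon|\omega X_\perp x|$, and hence

$$|x|^2\le(1+2\varepsilon^2)\big(|x-\omega X_\parallel x|^2+\tfrac12|\omega X_\perp x|^2\big).$$

It follows that $I+S\succeq(1+2\varepsilon^2)^{-1}(I+\frac12\omega^2X_\perp^\top X_\perp)$. Therefore

$$\log F\ge\log(1+\tfrac12\omega^2|X_\perp|^2)-2B\varepsilon^2.$$

By (4), $\omega^2|X_\perp|^2$ has mean at least $\tau/2$. By hypercontractivity and the Paley–Zygmund inequality, it is at least $\tau/4$ with probability at least an absolute constant $c_0>0$. Thus

$$\mathbb E\log F\ge c_0\log(1+\tau/8)-2B\delta.$$

Choose $\delta\le\tau_0$ with $4B\delta\le c_0\log(1+\tau_0/8)$. ∎

**Lemma 3.** *Let $\Phi_t$, $t\ge2$, be a real adapted process with $\Phi_t\le A\log|e_t|+C$, where $A>0$. Suppose that its conditional drift $d_t=\mathbb E[\Phi_{t+1}-\Phi_t]$ and its conditional variance satisfy*

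$$d_t\ge c\min(1,|e_t|^2),\qquad \operatorname{Var}(\Phi_{t+1}-\Phi_t)\le C\min(1,d_t).$$

*Then $\liminf_t t^{-1}\log|e_t|>0$ almost surely.*

*Proof.* Write $\Phi_t=\Phi_2+S_t+M_t$, where $S_t=\sum_{j=2}^{t-1}d_j$. Then $M$ is a square-integrable martingale with $\langle M\rangle_t\le CS_t$. Almost surely, $M_t$ converges if $\langle M\rangle_\infty<\infty$, and $M_t=o(\langle M\rangle_t)$ otherwise (Williams 1991, Chapter 12).

If $S_\infty<\infty$, then $\Phi_t$ is bounded below. So $|e_t|$ and $d_t$ are bounded away from zero, a contradiction. Hence $S_t\to\infty$ and $\Phi_t\sim S_t$. It follows that $|e_t|\to\infty$, and so $d_t\ge c$ eventually. The lower limit is at least $c/A$. ∎

### C. Proof of Theorem 2

Write the error and the regressors as $n\times B$ matrices $E$ and $Z$. In this section, let $\Lambda=\operatorname{diag}(\eta_1,\dots,\eta_B)$. Then

$$g=ER,\qquad E'=E-s\omega Z\Lambda.$$

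Each column of $Z$ is standard Gaussian. By (3), $h_b=1$, $v_b=ns^2+2|g_b|^2$ and $|g_b|\le s$. Consequently,

$$\operatorname{tr}\Lambda\ge\frac{\gamma|g|^2}{(n+2)s^2}.\tag{5}$$

Our potential is $\Phi=\log\det\Gamma$, where $\Gamma=E^\top E$.

**The potential is finite.** If $E\ne0$, then $\Lambda\ne0$. All entries of $R$ are positive, so each column of $g'=g-s\omega Z\Lambda R$ is a nonconstant polynomial and is almost surely nonzero. Hence all rates are positive from the second step on. When $\Lambda$ is invertible, the polynomial $\det(E'^\top E')$ has the nonzero leading part $(s\omega)^{2B}\det(\Lambda Z^\top Z\Lambda)$. Thus $\Phi_t$ is almost surely finite for $t\ge2$.

**One step.** Write $Z=GR^{1/2}$, where $G$ has independent standard Gaussian entries. Then $\Delta\Phi=\log F$ in the notation of Lemma 2, with

$$U=E\Gamma^{-1/2},\qquad X=GA,\qquad A=sR^{1/2}\Lambda\Gamma^{-1/2}.$$

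We have $\tau=n|A|^2$. Since $\mathbb E[s\omega Z]=ER$,

$$p=\operatorname{tr}(\Gamma^{1/2}R\Lambda\Gamma^{-1/2})=\operatorname{tr}\Lambda.$$

Every diagonal entry of $R^{3/2}$ equals $\mu$. By Cauchy–Schwarz,

$$s\mu p=\operatorname{tr}(A\Gamma^{1/2}R)\le|A|\,|\Gamma^{1/2}R|=|A|\,|g|.$$

Combining this with (5) gives

$$\tau\ge\frac{ns^2\mu^2p^2}{|g|^2}\ge\frac{n}{n+2}\,\gamma\mu^2p.$$

Fix $\vartheta\in(2/(\gamma\mu^2),1)$. Then $2p\le\vartheta\tau$ for all large $n$, uniformly in the state and the rates.

Next, $\mathbb E|X_\parallel|^2=B\tau/n$. In an orthonormal basis extending $U$, the matrix $G$ splits into independent standard Gaussian matrices $G_\parallel$ and $G_\perp$, of sizes $B\times B$ and $(n-B)\times B$. We may take

$$\varepsilon^2=|G_\parallel|^2\operatorname{tr}\big[(G_\perp^\top G_\perp)^{-1}\big].$$

The mean of an inverse Wishart matrix gives $\mathbb E\varepsilon^2=B^3/(n-2B-1)$. Hence Lemma 2(b) applies for large $n$:

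$$\mathbb E\Delta\Phi\ge c\log(1+\tau),\qquad \operatorname{Var}\Delta\Phi\le C\min(1,\tau).$$

By (5), $\tau\ge2p\ge c\min(1,|e|^2)$, with a constant depending on the problem. Also $\Phi\le2B\log|e|$. Lemma 3 completes the proof. ∎

### D. Proof of Theorem 3

Unless stated otherwise, constants depend only on $\gamma$ and $\bar\rho$. Since $D\ge K^2$, choosing $K$ large also makes $D$ large.

**The potential.** Let $n$ be a large absolute constant, fixed in Step 1. Choose $J=\lfloor D/n\rfloor$ disjoint sets of $n$ coordinates, which we call groups. They serve only the analysis.

For a group $G$, let $m_G$ be the average of its entries of $g$. Let $\Pi$ be the projection that subtracts the average, and put

$$r_G=|\Pi g_G|=(1-\rho)|\Pi e_G|.$$

Define also

$$q=\frac{\mathbf 1^\top e}{\sqrt D\,|e|},\qquad w=\frac1{\rho D},\qquad \phi(y)=\sqrt{y^2+w^2}.$$

The potential is $\Phi=\Phi_1-\epsilon_2\Phi_2+\epsilon_3\Phi_3$, with small constants $\epsilon_2,\epsilon_3$ and

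$$\Phi_1=\frac1J\sum_G\log r_G^2,\qquad \Phi_2=\log|e|^2,\qquad \Phi_3=\phi(q).$$

The first term measures dispersion. The third is bounded and supplies drift when the common component is small. The second pays for the error that the third incurs when a few coordinates dominate.

All entries of $H$ are positive. As in Section C, every $g_i$ is therefore almost surely nonzero after each step. From the second step on, each $r_G'^2$ is then a nonzero polynomial. So $\Phi_t$ is almost surely finite for $t\ge2$.

**Normalization.** The increments are unchanged if we divide both $e$ and $e'$ by the current value of $s$. We may thus assume

$$e'=e-\omega\Lambda z,\qquad \mathbb E[\omega z]=g,\qquad e^\top He\le1.$$

Then $|g_i|\le1$, and $\eta_i=\gamma\psi(g_i)$ with $\psi(y)=y^2/(1+2y^2)$. In particular, $\gamma g_i^2/3\le\eta_i\le g_i^2$.

Write $g_i=(1-\rho)e_i+u$, where $u=\rho\mathbf 1^\top e$, and set

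$$a=\frac{|e|}{\sqrt D},\quad \alpha=\frac{u^4}{a^2},\quad \beta=\frac{\sum_ie_i^4}{|e|^2},\quad \mathcal G=\frac1J\sum_G\log\Big(1+\frac{m_G^4}{r_G^2}\Big).$$

We will use the elementary relations

$$a^2\le C/D,\qquad a^2\le\beta\le C,\qquad \frac{\sum_ig_i^4}{|e|^2}\le C(\alpha+\beta),\qquad q=\frac{wu}{a}.\tag{6}$$

The average of $|e_G|^2$ over the groups is at most $2na^2$. So at least half of the groups have $|e_G|^2\le4na^2$. For these groups, $|m_G-u|\le2a$ and $r_G^2\le4na^2$. Hence

$$|u|\ge4a\quad\Longrightarrow\quad \mathcal G\ge\frac12\log\Big(1+\frac\alpha{64n}\Big)\ge\frac{\log(1+\alpha)}{128n}.\tag{7}$$

If $|u|<4a$, then $\alpha\le256a^2$. In all cases, therefore,

$$\log(1+\alpha)\le C(\mathcal G+a^2).\tag{8}$$

**Step 1: dispersion.** Fix a group and write $m=m_G$ and $r=r_G$. We apply Lemma 2 in the range of $\Pi$, with $B=1$ and

$$U=\Pi g_G/r,\qquad X=(1-\rho)\Pi(\Lambda z)_G/r.$$

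Then $F=r'^2/r^2$. Since $|g_i-m|\le r$ on $G$,

$$\tau\le C(m^4/r^2+r^2),\qquad |p|\le C(|m|^3+r^3)/r.\tag{9}$$

Suppose first that $|m|>Qr$, where $Q$ is a large constant. Because $|y\psi'(y)/\psi(y)|\le2$, we have $\eta_i=\gamma\psi(m)(1+O(1/Q))$ on $G$. The vector $\Pi z_G$ has covariance $(1-\rho)\Pi$. So for $Q$ large in terms of $n$ and $\bar\rho$, the covariance of $X$ lies between $\lambda\Pi/2$ and $2\lambda\Pi$, where

$$\lambda=(1-\rho)^3\gamma^2\psi(m)^2/r^2\ge c\,m^4/r^2.$$

It follows that $\mathbb EX_\parallel^2\le4\tau/(n-1)$. Take $\varepsilon=|X_\parallel|/|X_\perp|$. Comparing $|X_\perp|^2$ with $\frac\lambda2\chi^2_{n-2}$ gives

$$\mathbb E\varepsilon^2\le\big(\mathbb EX_\parallel^4\ \mathbb E|X_\perp|^{-4}\big)^{1/2}\le7/(n-6).$$

Fix $n$ so that $7/(n-6)$ is positive and at most the $\delta$ of Lemma 2(b) for $B=1$ and $\vartheta=1/2$. By (9), $|p|\le C\lambda/Q$, so $2p\le\tau/2$ once $Q$ is large. Lemma 2(b) now gives

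$$\mathbb E\log F\ge c\log(1+m^4/r^2).$$

If instead $|m|\le Qr$, then $\tau$, $|p|$ and $m^4/r^2$ are all at most $Cr^2$. Lemma 2(a) gives the same inequality with an extra term $-Cr^2$. Averaging over the groups yields

$$\mathbb E\Delta\Phi_1\ge c_1\mathcal G-C_1a^2.\tag{10}$$

The variance of an average is at most the average of the variances. So Lemma 2(a) and (9) also give $\operatorname{Var}\Delta\Phi_1\le C\min(1,\mathcal G+a^2)$.

**Step 2: the norm.** By (3) and $\gamma\le1$,

$$\mathbb E|e'|^2\le|e|^2+\sum_i\eta_i(g_i^2-2e_ig_i).$$

If $|u|\le(1-\rho)|e_i|/2$, then $g_i=ye_i$ for some $y\in[(1-\rho)/2,\,3/2]$, and the $i$th term is at most $-ce_i^4$. Otherwise $|e_i|,|g_i|\le C|u|$, and the term is at most $Cu^4-ce_i^4$. By Jensen's inequality,

$$\mathbb E\Delta\Phi_2\le\log(1+C\alpha-c\beta)\le C\log(1+\alpha)-c\beta.$$

For the last inequality, use $\log(1+y)\le y$ when $\alpha\le1$, and $\beta\le C$ when $\alpha>1$. With (8), we obtain

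$$\mathbb E\Delta\Phi_2\le C_2(\mathcal G+a^2)-c_2\beta.\tag{11}$$

Lemma 2(a), with $U=e/|e|$ and $X=\Lambda z/|e|$, gives $\operatorname{Var}\Delta\Phi_2\le C\min(1,\alpha+\beta)$ by (6).

**Step 3: the common component.** Put $x=e/|e|$ and

$$Y=\frac{\omega\Lambda z}{|e|},\qquad V=\Big\langle\frac{\mathbf 1}{\sqrt D}-qx,\ Y\Big\rangle.$$

Since $q'=\langle\mathbf 1/\sqrt D,\,x-Y\rangle/|x-Y|$, we have

$$|q'-q+V|\le C|Y|^2.$$

This is Taylor's theorem when $|Y|\le1/2$. Otherwise it follows from $|q'-q|\le2$ and $|V|\le|Y|$. The function $\phi$ is convex and 1-Lipschitz, so

$$\Delta\Phi_3\ge\mathcal R-\phi'(q)V-C|Y|^2,\qquad \mathcal R:=\phi(q-V)-\phi(q)+\phi'(q)V\ge0.$$

By (6), $\mathbb E|Y|^2\le C(\alpha+\beta)$. Young's inequality and (6) give

$$|\mathbb EV|\le|e|^{-2}\sum_i|g_i|^3(a+|e_i|)\le C(\alpha+\beta).$$

Hence

$$\mathbb E\Delta\Phi_3\ge\mathbb E\mathcal R-C(\alpha+\beta).\tag{12}$$

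Let $M\ge4$ be a constant, chosen in Step 4. Take $K\ge2M$ so large that $M^4a^2\le1$ in every state. We bound $\mathbb E\mathcal R$ from below when $|u|\le Ma$, that is, when $|q|\le Mw$.

We have $\phi''(y)\ge c_M/w$ for $|y|\le(M+1)w$. Therefore

$$\mathcal R\ge c_M\min(V^2/w,\ |V|),$$

where $c_M>0$ may depend on $M$. Write $V=\omega\sum_ik_iz_i$, with $k_i=\eta_i(D^{-1/2}-qx_i)/|e|$. Since $|qx_i|\le M/(\rho D)\le1/(2\sqrt D)$,

$$\sum_ik_i\ge\frac{\sum_i\eta_i}{2\sqrt D\,|e|}\ge\frac{\gamma|g|^2}{6\sqrt D\,|e|}\ge ca.$$

The Gaussian variable $\sum_ik_iz_i$ has variance at least $\rho(\sum_ik_i)^2$. By a union bound, with probability at least $1/2$, both it and $\omega$ exceed one tenth of their standard deviations in absolute value. On that event, $|V|\ge c\sqrt\rho\,a$. Thus

$$\mathbb E\mathcal R\ge c_M\min(\rho^2Da^2,\ \sqrt\rho\,a)\ge c_M\,\rho\sqrt D\,a^2,$$

where we used $\rho\sqrt D\ge1$ and $a\le C/\sqrt D$.

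When $\alpha\le1$ we use (12). This includes the case $|u|\le Ma$. When $\alpha>1$ we use $\Delta\Phi_3\ge-2$. With (8) and $a^2\le\beta$, this gives

$$\mathbb E\Delta\Phi_3\ge-C_3(\mathcal G+\beta)+c_M\rho\sqrt D\,a^2\,\mathbb 1\{|u|\le Ma\},\tag{13}$$

where $C_3$ does not depend on $M$. Finally, $|\Delta\Phi_3|\le|q'-q|\le2\min(1,|Y|)$, so $\operatorname{Var}\Delta\Phi_3\le C\min(1,\alpha+\beta)$.

**Step 4: choice of constants.** Choose $\epsilon_2\in(0,1/2]$ with $\epsilon_2C_2\le c_1/2$. Then choose $\epsilon_3\in(0,1]$ with $\epsilon_3C_3\le\min(c_1/4,\ \epsilon_2c_2/2)$. By (10), (11) and (13),

$$\mathbb E\Delta\Phi\ge\frac{c_1}4\mathcal G+\frac{\epsilon_2c_2}2\beta-C_4a^2+\epsilon_3c_M\rho\sqrt D\,a^2\,\mathbb 1\{|u|\le Ma\},$$

with $C_4$ independent of $M$ and $K$. Choose $M\ge4$ with $c_1M^4\ge2048\,nC_4$. Last, choose $K$ large enough for Step 3 and so that $\epsilon_3c_MK\ge C_4$.

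If $|u|\le Ma$, the last term is at least $C_4a^2$. If $|u|>Ma$, then $\alpha\ge M^4a^2$, and (7) gives $\mathcal G\ge M^4a^2/(256n)$. In that case $c_1\mathcal G/8\ge C_4a^2$. Together with the three variance bounds and (8), we conclude that

$$\mathbb E\Delta\Phi\ge c(\mathcal G+\beta),\qquad \operatorname{Var}\Delta\Phi\le C\min(1,\mathcal G+\beta).$$

In the original units, $\beta\ge|e|^2/(Ds^2)\ge c\min(1,|e|^2)$, with a constant depending on the problem. Also $\Phi\le2(1-\epsilon_2)\log|e|+C$, because $r_G\le|e|$. Lemma 3 completes the proof. ∎

### E. Proofs of the Corollaries

*Corollary 1.* If $e\ne0$, then $|e'|^2$ is a nonzero polynomial. So $e_T\ne0$ almost surely for every $T$. Fix $T$, and start a second run from $\theta_T$ on the same data.

For (a), the second run uses in each block the larger of the first run's rate and $\gamma$ times its own exact rate. These rates are predictable, so it explodes by Theorem 2. The two runs coincide on the event that the first satisfies $\eta_{t,b}\ge\gamma\eta_{t,b}^\star$ for all $t>T$ and all $b$.

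For (b), the second run uses the exact rule with scale $\gamma$, and so it explodes. The two runs coincide on the event that the first stays in the neighborhood from time $T$ on.

In both cases, take the union over $T$. ∎

*Corollary 2.* Take a problem from Theorem 3 with $\gamma=1$ and $\theta^\star\ne0$. The process $x_t=(y_t,z_{t+1})$ is a Gaussian VAR(1) process with a nilpotent coefficient matrix. Its only nonzero coefficients are those of $\theta^\star$, in the first row.

The regressors $(1,y_{t-1},z_t)$ have a block-diagonal second-moment matrix, with blocks corresponding to $1$, $y_{t-1}$ and $z_t$. Every coefficient other than those of $z_t$ in the first row starts at its true value, zero. By induction, each of them has zero mean gradient and zero rate at all times, and never moves. The remaining coefficients follow (1) with the rates (2), so Theorem 3 applies. ∎
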